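# Nesterov's ODE with Bounded Feedback Friction: Exact Simulation on a Convex Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a convex function with an $L$-Lipschitz gradient and a minimizer. On any finite time horizon, we construct a first-order procedure that receives an arbitrary bounded friction $\gamma(t)\ge0$ in real time. It returns, also in real time, an exact solution of $\ddot Z+\gamma\dot Z+\nabla F(Z)=0$, where $F$ is a smooth convex function of more variables with $\min_wF(x,w)=f(x)$. Reaching time $t$ costs $O(t\sqrt L+\int_0^t\gamma)$ oracle calls, plus a logarithmic start-up term.

Consequently, a convergence guarantee for the ODE under a bounded feedback law becomes a guarantee for a first-order algorithm, however it was proved. The guarantee must be independent of the dimension and of the Lipschitz constant of the gradient. The feedback loop must have a solution, as it does for every sampled or locally Lipschitz law. The result concerns oracle complexity, and it does not cover instantaneous velocity resets.

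## 1 Introduction

Consider minimizing a convex function $f$ with an $L$-Lipschitz gradient. Su, Boyd and Candès [1] showed that Nesterov's accelerated method has the small-step limit

$$\ddot X+\gamma(t)\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0,\tag{1.1}$$

with $\gamma(t)=3/t$. They used the ODE to discover new schemes, and closed by asking for a general way to carry its properties over to discrete methods.

The question is hardest when the friction reacts to the trajectory. Adaptive restarts [2] are of this kind, as are the closed-loop dampings of [3, 4]. The speed restart of [1] and its extension in [5] were analyzed in those papers only in continuous time. A feedback law may change its decisions after an arbitrarily small discretization error, so its guarantee says little about an approximate trajectory.

Most existing approaches discretize a proof. Lyapunov arguments are carried over in [6, 7], systematically through weak discrete gradients in [8], and with computer assistance in [9]. High-order integrators need additional derivatives of $f$ [10]. Consistency with the ODE is not enough, since the heavy-ball method does not accelerate [11]. The closest results on preservation of rates that we can cite are those of Pokutta and Stellato [12] and Pasechnyuk-Vilensky and Takáč [13]. Together they identify the leading rate constants of certain constant-coefficient momentum methods with those of the flow.

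We discretize neither the proof nor the feedback law. Instead we add variables to $f$, and construct the extended function while the trajectory is being generated. The extension has the same minimum and is essentially as strongly convex as $f$. Its exact trajectory, values and gradients can be produced with $O(\sqrt L+\gamma)$ oracle calls per unit time, after a logarithmic start-up cost. The feedback law sees a true solution of the ODE, so its guarantee applies as it stands.

Several ingredients are borrowed:

- Defining a function during a run is the idea of a resisting oracle [14].
- Convex combinations of tangent planes are the basic tool of bundle methods [15].
- Removing a defect by fast oscillation in extra dimensions goes back to Nash [16]. Mixtures of fast spirals also serve as worst cases in [12, 13].
- Functions are recovered from first-order data by convex interpolation [17, 18].

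**Notation.** Let $\mathcal F_L(\mathbb R^n)$ be the class of convex functions with $L$-Lipschitz gradient, and let $\mathcal F_\infty=\bigcup_L\mathcal F_L$. The minimum of $f$ is $f^\star$. An oracle call at $y$ returns the tangent plane $\ell[y]=f(y)+\langle\nabla f(y),\cdot-y\rangle$. For measurable $\gamma$, differential equations hold almost everywhere.

## 2 From the ODE to an algorithm

A procedure driven by a signal $\gamma$ is *causal* if its oracle calls and outputs up to time $t$ depend on the signal only through its restriction to $[0,t]$.

**Theorem 2.1.** *There are an absolute constant $C_0$ and a causal procedure with the following properties. Its inputs are $x_0\in\mathbb R^n$, numbers $L,T,\bar\gamma,\varepsilon>0$ and $\delta\in(0,1]$, and an oracle for a function $f\in\mathcal F_L(\mathbb R^n)$ that has a minimizer. At time zero it fixes a dimension $n'$.*

*For every measurable $\gamma:[0,T]\to[0,\bar\gamma]$, it outputs a curve $Z=(X,W)$ in $\mathbb R^n\times\mathbb R^{n'}$, its velocity, numbers $\Phi(t)$ and vectors $G(t)$, such that the following hold.*

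*(i) For each $t\le T$, the number of oracle calls made by time $t$ is at most*

$$C_0\left[t\sqrt L+\frac1\delta\int_0^t\gamma+\frac1\delta\log\Big(2+\frac{f(x_0)-f^\star}{\varepsilon}\Big)\right].\tag{2.1}$$

*(ii) There is $F\in\mathcal F_\infty(\mathbb R^{n+n'})$, depending on $f$ and $\gamma$, with*

$$\ddot Z+\gamma\dot Z+\nabla F(Z)=0,\qquad F(Z)=\Phi,\qquad\nabla F(Z)=G$$

*on $[0,T]$. Initially $X(0)=x_0$, $\dot Z(0)=0$ and $\Phi(0)=f(x_0)+\varepsilon$.*

*(iii) For all $x$ and $w$,*

$$F(x,0)=f(x),\qquad F(x,w)\ge f(x)+\tfrac L2\|w\|^2.\tag{2.2}$$

*If $f$ is $\mu$-strongly convex, $F$ can be taken $(1-\delta)\mu$-strongly convex.*

The procedure is given neither $\mu$ nor $f^\star$, and the bound $\bar\gamma$ does not appear in (2.1).

A *bounded feedback law* chooses $\gamma(t)\in[0,\bar\gamma]$, in any dimension, from the positions, velocities, values and gradients seen up to time $t$. We apply it to the outputs of the procedure, and call it *admissible* if this loop has a solution.

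Every sampled law is admissible, however discontinuous or history dependent. Here "sampled" means that the law chooses the friction for one period at a time, with any positive period. Locally Lipschitz functions of the current observations are admissible too. For these, the loop constructed below is a locally Lipschitz ODE between oracle calls.

**Corollary 2.2.** *Let $\mu\ge0$ and $\delta\in(0,1]$. Suppose an admissible bounded feedback law, started from rest, guarantees*

$$F(Z(t))-F^\star\le\mathcal B\big(t,\ F(Z(0))-F^\star,\ \operatorname{dist}(Z(0),\arg\min F)^2\big)$$

*for all $(1-\delta)\mu$-strongly convex $F\in\mathcal F_\infty$ with a minimizer, in all dimensions. Assume $\mathcal B$ is nondecreasing in its last two arguments. Then, for every $\mu$-strongly convex $f\in\mathcal F_L$ with a minimizer and every $t\le T$, the procedure finds, within (2.1) oracle calls, a point with*

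$$f(X(t))-f^\star\le\mathcal B\big(t,\ f(x_0)-f^\star+\varepsilon,\ \operatorname{dist}(x_0,\arg\min f)^2+2\varepsilon/L\big).$$

*Proof.* By (ii), $Z$ is a closed-loop trajectory of the law on $F$. By (2.2), we have $F^\star=f^\star$, $\arg\min F=\arg\min f\times\{0\}$, $f(X)\le F(Z)$ and $\|W(0)\|^2\le2\varepsilon/L$. ∎

The same argument applies to any assumption that $F$ inherits through (2.2). For instance, quadratic growth $f-f^\star\ge\frac\mu2\operatorname{dist}(\cdot,\arg\min f)^2$ with $\mu\le L$ is inherited with the same $\mu$.

**Example.** Assume quadratic growth with unknown $\mu\in(0,L]$ and known $f^\star$, and put $E=F(Z)-f^\star+\frac12\|\dot Z\|^2$. Start with $\gamma=\sqrt L$. Hold $\gamma$ for a window of length $7/\gamma$, halve it if $E$ has not halved, and repeat.

Let $z^\star$ be the minimizer nearest to the start of a window. The quantity

$$\langle Z-z^\star,\dot Z\rangle+\tfrac\gamma2\|Z-z^\star\|^2+\tfrac3{2\gamma}E$$

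is nonnegative and has derivative at most $-E$. If $\gamma\le\sqrt\mu$, it starts at most $7E/(2\gamma)$, so $E$ halves in the window. Thus every window has length at most $14/\sqrt\mu$, and so do all failed windows together. This gives

$$E(t)\le4\cdot2^{-\sqrt\mu\,t/14}E(0).$$

With $\varepsilon=f(x_0)-f^\star$ and $\delta=1$, Theorem 2.1 yields a method that reaches relative error $\epsilon\le1/2$ in $O(\sqrt{L/\mu}\log(1/\epsilon))$ calls. This complexity is classical, but here it requires no discrete analysis. It matches the lower bound of [14], so the term $t\sqrt L$ in (2.1) has the optimal order.

**Remark 2.1.** A friction pulse that damps the existing velocity by a factor $\eta$ adds only $O(\delta^{-1}\log(1/\eta))$ calls, however short it is. The smoothed friction $3/\max(t_0,t)$ from the existence proof in [1] is also covered, with its clock reset by any sampled rule. Instantaneous velocity resets and unbounded frictions are not covered.

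## 3 Proof of Theorem 2.1

We first construct $X$. It is driven by inexact gradients, and the energy it loses through their errors is credited to an account $H$. The errors are kept below a fixed fraction of $H$. Whenever this would force many oracle calls, we use the curvature responsible to increase $H$ geometrically.

We then construct $W$. It stores the account as a fast motion, which supplies the convexity that the inexact gradients lack.

### 3.1 The visible trajectory

The goal of this subsection is the following lemma.

**Lemma 3.1.** *A causal procedure obeying (2.1) produces affine functions $\ell_t\le f$, with coefficients Lipschitz in $t$, that have the following property. Put $g_t=\nabla\ell_t$ and $b(t)=-(\partial_t\ell_t)(X(t))$, where*

$$\ddot X+\gamma\dot X+g_t=0,\quad\dot H=b-2\gamma H,\quad X(0)=x_0,\quad\dot X(0)=0,\quad H(0)=\varepsilon.\tag{3.1}$$

*Then*

$$\operatorname{gap}(t):=(f-\ell_t)(X(t))\le\delta H(t)/8.\tag{3.2}$$

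*Moreover, a number $B$ can be fixed in advance, from the numerical inputs and $\|\nabla f(x_0)\|$, such that*

$$H\ge1/B,\qquad\|\dot X\|,\ \|g_t\|,\ \|\dot g_t\|,\ |b|\le B,\qquad\ell_t=\ell[x_0]\ \text{ for }t\le1/B.$$

We use smoothness mainly in the following form.

**Lemma 3.2.** *If $\ell\le f$ is affine, then*

$$\|\nabla f(x)-\nabla\ell\|^2\le2L(f-\ell)(x),\qquad(f-\ell)(x+r)\le2(f-\ell)(x)+L\|r\|^2.$$

*Proof.* The function $f-\ell$ is nonnegative and $L$-smooth. A gradient step with step size $1/L$ gives the first inequality. The second follows from the first, the quadratic upper bound and Young's inequality. ∎

**Constants.** A small absolute constant $\vartheta\in(0,1/10)$ will be fixed in the proof. In this subsection, $C$ denotes absolute constants independent of $\vartheta$. Let $J$ be the least integer with $\vartheta(1+\vartheta)^J\ge96$, and put

$$D=2J+\frac2{\sqrt\vartheta},\qquad\lambda=\frac1{2D},\qquad\tau_{\max}=\frac{\lambda}{(1+\vartheta)^J\sqrt L},\qquad\kappa=\frac{\delta\vartheta}{80}.$$

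Define the reserve $R=H-\operatorname{gap}$. By (3.1),

$$\frac{d}{dt}\big(R+f(X)\big)=\langle g_t,\dot X\rangle-2\gamma H.\tag{3.3}$$

The procedure runs in phases. Within a phase, time is measured from its start, and $\Gamma(t)=\int_0^t\gamma$.

**The start of a phase.** Let $\hat x,\hat v,\hat R,\hat\ell$ be the current position, velocity, reserve and plane. The phase also has a scale $\tau\le\tau_{\max}$. Call the oracle at $\hat x$, and set

$$\hat g=\nabla f(\hat x),\qquad\nu=\kappa\hat R,\qquad p(\alpha,\beta)=\hat x+\alpha\hat v-\beta\hat g.$$

Let $Q_{-1}=p([-2\tau,2\tau]\times[-2\tau^2,2\tau^2])$, with center $c_{-1}=\hat x$. We maintain the invariant

$$\hat R>0,\qquad f-\ell[\hat x]\le\nu\ \text{ on }Q_{-1},\qquad(f-\hat\ell)(\hat x)\le2\nu/\vartheta.\tag{3.4}$$

In the first phase, $\hat v=0$ and $\hat\ell=\ell[x_0]$. There (3.4) holds with $\tau=\min\{\tau_{\max},(\nu/(2L\|\hat g\|^2))^{1/4}\}$.

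**Looking ahead.** Put $t_i=(1+\vartheta)^i\tau$. For $0\le i<J$, let

$$c_i=p(t_i,t_i^2/2),\qquad Q_i=p\big(\{|\alpha-t_i|\le4\vartheta t_i,\ |\beta-t_i^2/2|\le4\vartheta t_i^2\}\big).$$

Call the oracle at the center and the four corners of each box, and compute

$$\chi_i=\max_{y\text{ a corner of }Q_i}\langle\nabla f(y)-\nabla f(c_i),y-c_i\rangle.$$

Convexity gives $f-\ell[c_i]\le\chi_i$ on $Q_i$. Let $j$ be the first index with $\chi_j>\nu$, or $j=J$ if there is none. Then

$$0\le f-\ell[c_i]\le\nu\quad\text{on }Q_i,\qquad-1\le i<j.\tag{3.5}$$

With $s=\nu/\log(J+1)$, define

$$m(x)=s\log\sum_{i=-1}^{j-1}e^{\ell[c_i](x)/s}.$$

Let $\bar\ell_x$ be the convex combination of these planes with weights proportional to $e^{\ell[c_i](x)/s}$. Its gradient is $\nabla m(x)$, and

$$m(x)-\nu\le\bar\ell_x(x)\le\max_{i<j}\ell[c_i](x)\le m(x).\tag{3.6}$$

**Drawing energy.** Suppose $j<J$, and let $y$ be a corner attaining $\chi_j$. Put $\ell^1=\ell[y]$, $\ell^2=\ell[c_j]$ and $\Lambda=\ell^1-\ell^2$. Write

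$$\Lambda(p(\alpha,\beta))=\Lambda(c_j)+a_1\frac{\alpha-t_j}{t_j}+a_2\frac{\beta-t_j^2/2}{t_j^2},\qquad M=|a_1|+|a_2|.$$

We have $\Lambda(c_j)\le0\le\Lambda(y)$ and $\Lambda(y)-\Lambda(c_j)=\chi_j$. Together with cocoercivity of $\nabla f$, this gives

$$\nu<\chi_j\le4\vartheta M,\qquad|\Lambda(c_j)|\le\chi_j,\qquad\|\nabla\Lambda\|^2\le L\chi_j.\tag{3.7}$$

Set $A=M/25$ and $\bar w=\nu/(4\vartheta M)\le1$. Write $[z]=\min\{1,\max\{0,z\}\}$. For $i=1,2$, define

$$d_i=(m-\ell^i)(X),\qquad w_i=\frac{\bar w}2\,\Big[2-\frac{d_i}A\Big]\,\Big[-\frac{8t_j\dot d_i}A\Big].$$

These are locally Lipschitz functions of $(X,\dot X)$. If $j=J$, set $w_1=w_2=0$ and omit the corresponding terms below. Let

$$\tilde\ell_t=(1-w_1-w_2)\bar\ell_{X(t)}+w_1\ell^1+w_2\ell^2,\qquad S(t)=-\int_0^t(w_1\dot d_1+w_2\dot d_2).$$

The function $S$ is nondecreasing, and

$$\langle\nabla\tilde\ell_t,\dot X\rangle=\frac d{dt}\big(m(X)+S\big).\tag{3.8}$$

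**Running the phase.** Choose $\eta$ by

$$2\eta=\min\left\{\tau,\ \frac\vartheta{\bar\gamma},\ \frac{\lambda\sqrt{\nu/L}}{\|\hat v\|+\tau(\|\hat g\|+D\sqrt{L\nu})}\right\}.$$

Solve (3.1) with

$$\ell_t=(1-[t/\eta-1])\,\hat\ell+[t/\eta-1]\,\tilde\ell_t.$$

This is a convex combination of tangent planes, so $\ell_t\le f$. The force is bounded and locally Lipschitz, so the solution exists and is unique.

Stop when $t=t_j$ or $\Gamma(t)=\vartheta$, whichever comes first. The phase lasts at least $2\eta$. If it ends at time $t$, the next scale is

$$\tau'=\min\{\tau_{\max},\ \vartheta\max(t,\tau)/48\}.\tag{3.9}$$

**Lemma 3.3.** *Let $\vartheta$ be sufficiently small, and assume (3.4). Then:*

*(a) $\operatorname{gap}(t)\le5\nu/\vartheta$ throughout the phase.*

*(b) $R(t)\ge e^{-2\Gamma(t)}(\hat R+S(t)-C\nu)\ge\hat R/2$ throughout the phase.*

*(c) If $j<J$ and the phase reaches $t_j$, then $S(t_j)\ge\nu/(600\vartheta)$.*

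*(d) The invariant (3.4) holds at the start of the next phase.*

*Proof.* We first locate the trajectory. Since $c_i\in Q_{i-1}$, Lemma 3.2 and (3.5) give

$$\|\nabla f(c_i)-\hat g\|\le J\sqrt{2L\nu}\qquad\text{for }i\le\min(j,J-1).$$

By (3.7), $\bar w\|\nabla\Lambda\|\le\sqrt{L\nu}$. By (3.4), $\|\nabla\hat\ell-\hat g\|\le2\sqrt{L\nu/\vartheta}$. Hence both $g_t$ and $\nabla\tilde\ell_t$ lie within $D\sqrt{L\nu}$ of $\hat g$.

Now

$$\dot X(t)=e^{-\Gamma(t)}\hat v-\int_0^te^{\Gamma(z)-\Gamma(t)}g_z\,dz.$$

Therefore $X=p(\psi,\phi)+r$, where

$$1-\vartheta\le\dot\psi\le1,\qquad(1-\vartheta)t\le\dot\phi\le t,\qquad\|\dot r\|\le tD\sqrt{L\nu},\tag{3.10}$$

and $\psi,\phi,r$ vanish at zero. Since $t\le\lambda/\sqrt L$, we have $\|r\|\le\sqrt{\nu/L}$.

Let $\frac12Q_i$ denote the box with the same center and half the widths. By (3.10), $p(\psi,\phi)$ lies in $\frac12Q_{-1}$ for $t\le\tau$, and in $\frac12Q_i$ for $t_i\le t\le t_{i+1}$. Lemma 3.2, (3.5) and (3.6) now give

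$$f(X)-3\nu\le m(X)\le f(X)+\nu,\qquad(f-\bar\ell_X)(X)\le4\nu.\tag{3.11}$$

*Part (a).* The weight $w_i$ vanishes unless $d_i\le2A$. Thus

$$(f-\tilde\ell_t)(X)\le4\nu+\bar w(2A+3\nu)\le\nu/\vartheta.\tag{3.12}$$

The path has length at most $\lambda\sqrt{\nu/L}$ on $[0,2\eta]$. On that interval, Lemma 3.2 and (3.4) give $(f-\hat\ell)(X)\le5\nu/\vartheta$. This proves (a).

*Part (b).* The vectors $g_t$ and $\nabla\tilde\ell_t$ differ only on $[0,2\eta]$. Their integrals against $\dot X$ therefore differ by at most $2D\lambda\nu=\nu$. By (3.3), (3.8) and (3.11),

$$R(t)=\hat R+S(t)+\zeta(t)-2\int_0^t\gamma H,\qquad|\zeta|\le C\nu.$$

The function $\tilde R=R-\zeta$ satisfies

$$\dot{\tilde R}=\dot S-2\gamma\tilde R-2\gamma(\zeta+\operatorname{gap}).$$

Integrating, and using (a), $\dot S\ge0$ and $\Gamma\le\vartheta$, gives the first inequality of (b). The second holds for small $\vartheta$, because $\nu\le\vartheta\hat R$.

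*Part (c).* By (3.7) and (3.10), for $0\le z\le1$,

$$\Big|\Lambda(X(zt_j))-a_1(z-1)-\tfrac12a_2(z^2-1)\Big|\le9\vartheta M.\tag{3.13}$$

At $z=0$ and $z=1/2$, the polynomial in (3.13) equals $-u_1$ and $-u_2$, where

$$u_1=a_1+a_2/2,\qquad u_2=a_1/2+3a_2/8.$$

Since $a_1=3u_1-4u_2$ and $a_2=8u_2-4u_1$, one of $|u_1|,|u_2|$ is at least $M/19$. Also $d_2-d_1=\Lambda(X)$, and $d_1,d_2\ge-3\nu$ by (3.11). So at one of these two times, some $d_i$ is at least $M/19-C\vartheta M\ge A$.

At time $t_j$, the point $X$ is within $\sqrt{\nu/L}$ of $Q_j$. Hence $d_2\le2\chi_j+2\nu\le C\vartheta M$. By (3.13), a bound of the same form holds for $d_1$. Both are at most $A/2$ for small $\vartheta$.

There is thus an interval on which some $d_i$ falls from $A$ to at most $A/2$ without exceeding $A$. On this interval,

$$-w_i\dot d_i\ge\frac{\bar w}2\Big(-\dot d_i-\frac A{8t_j}\Big).$$

It follows that $S(t_j)\ge3\bar wA/16\ge\nu/(600\vartheta)$.

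*Part (d).* Let the phase end at time $t$ with position $x'$ and velocity $v'$, and put $\bar t=\max(t,\tau)$. By (b), the next tolerance is $\nu'\ge\nu/2$. The first and last conditions of (3.4) follow from this and (3.12).

Choose $i<j$ whose time interval contains $t$, so that $p(\psi(t),\phi(t))\in\frac12Q_i$. Lemma 3.2 gives $\|\nabla f(x')-\hat g\|\le D\sqrt{L\nu}$. Consider a displacement

$$o=\alpha v'-\beta\nabla f(x'),\qquad|\alpha|\le2\tau',\quad|\beta|\le2\tau'^2.$$

By (3.9) and (3.10), each of $x'\pm12o$ has the form $p(\psi+\alpha_1,\phi+\beta_1)+r_1$, with

$$|\alpha_1|\le\vartheta\bar t,\qquad|\beta_1|\le\vartheta\bar t^{\,2},\qquad\|r_1\|\le\bar t^{\,2}D\sqrt{L\nu}\le\sqrt{\nu/L}.$$

The first summand lies in $Q_i$, so $(f-\ell[c_i])(x'\pm12o)\le3\nu$. Consequently

$$f(x'+12o)+f(x'-12o)-2f(x')\le6\nu.$$

The function $f-\ell[x']$ is convex, nonnegative and zero at $x'$. It is therefore at most $6\nu$ at $x'+12o$, and at most $\nu/2\le\nu'$ at $x'+o$. ∎

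*Proof of Lemma 3.1.* Lemma 3.3 applies to every phase by induction. Parts (a) and (b) give $\operatorname{gap}\le10\kappa H/\vartheta=\delta H/8$, which is (3.2). By (3.3),

$$R+f(X)+\tfrac12\|\dot X\|^2\le\varepsilon+f(x_0).\tag{3.14}$$

To count the phases, let $C$ be the constant in Lemma 3.3(b). At the start of each phase, evaluate

$$\Psi=\frac1\kappa\log R+(2C+1)\log_2\tau+\frac2\kappa\int\gamma,$$

where the integral runs from the start of the whole procedure. There are three kinds of completed phase.

1. *The phase reaches $t_j$ with $j<J$.* By Lemma 3.3(b,c) and (3.9), $\Psi$ increases by at least
$$\frac12\Big(\frac1{600\vartheta}-C\Big)-(2C+1)\log_2\frac{48}\vartheta.$$
We now fix $\vartheta$ so small that this is at least $1$ and Lemma 3.3 holds.

2. *The phase reaches $t_J$, and $\tau\le\tau_{\max}/2$.* Then $\tau'\ge2\tau$, so $\Psi$ increases by at least $-2C+(2C+1)=1$.

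3. *Any other phase.* It either accumulates friction $\vartheta$ or lasts at least $\lambda/(2\sqrt L)$. By time $t$ there are $O(t\sqrt L+\int_0^t\gamma)$ such phases. Each lowers $\Psi$ by at most an absolute constant.

By (3.14), $R\le\varepsilon+f(x_0)-f^\star$. Since $\|\nabla f(x_0)\|^2\le2L(f(x_0)-f^\star)$, the first scale satisfies

$$(\tau_{\max}/\tau)^4\le1+\frac{4(f(x_0)-f^\star)}{\kappa\varepsilon}.$$

These inequalities bound the total increase of $\Psi$ by a constant times the last two terms of (2.1). Each phase makes at most $5J+1$ calls, which proves (2.1). In particular, the phases cannot accumulate before $T$.

It remains to choose $B$. Convexity and (3.14) give

$$R+\tfrac12\|\dot X\|^2\le\varepsilon+\|\nabla f(x_0)\|\,\|X-x_0\|.$$

This bounds $R$, $\dot X$ and $X-x_0$ on $[0,T]$ without reference to $f^\star$. The argument above then bounds the number of phases in advance.

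In one phase, $R$ and $\tau$ decrease by at most fixed factors. So $R,\nu,\tau,\eta$ and $A$ have positive lower bounds known in advance. All queried points lie in a known ball around $x_0$, so the slopes of the planes and their differences along $X$ are bounded. The explicit weights defining $\ell_t$ then have bounded time derivatives. A sufficiently large $B$ has all the stated properties. ∎

### 3.2 The hidden trajectory

Enlarge $B$ so that $B\ge4\bar\gamma$. We introduce a small length $\rho>0$. In this subsection, the constants $c>0$ and those in $O(\cdot)$ may depend on $B$ and the numerical inputs, but not on $\rho$ or on the signal. Thus $\rho$ can be fixed at time zero.

Define scalar functions by

$$\rho\dot\sigma=\omega,\qquad\dot\omega+\gamma\omega=h/\rho,\qquad\dot\Phi=\langle g_t,\dot X\rangle-h\dot\sigma,\tag{3.15}$$

with $\sigma(0)=\omega(0)=0$ and $\Phi(0)=f(x_0)+\varepsilon$. Here

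$$P=\Phi-\ell_t(X),\qquad K=\omega^2/2,\qquad h=2(P-K).$$

The quantities $P$ and $K$ are the hidden potential and kinetic energies. The force $h/\rho$ keeps them nearly equal. Put

$$u=P+K,\qquad a(\sigma)=\tfrac\varepsilon2e^{-4\sigma},\qquad Y=P-K-2a.$$

Then

$$P=\tfrac u2+a+\tfrac Y2,\qquad K=\tfrac u2-a-\tfrac Y2,\qquad h=4a+2Y.\tag{3.16}$$

**Lemma 3.4.** *For small $\rho$, system (3.15) has a solution on $[0,T]$, with $\omega>0$ for $t>0$ and $H\le u=O(1)$. As functions of $\sigma$, the quantities $K$ and $h$ are Lipschitz, and*

$$|Y|+\Big|\frac{dY}{d\sigma}\Big|+\Big\|\frac{dX}{d\sigma}\Big\|+\Big\|\frac{dg}{d\sigma}\Big\|=O(\rho).$$

*Proof.* Initially $h=2\varepsilon$, so $\omega$ becomes positive. Work on the maximal interval where $\omega>0$, $P>0$ and $|Y|<1/(8B)$. Direct differentiation gives

$$\dot u=b-2\gamma K,\qquad\frac{dY}{d\sigma}+4Y=\rho\Big(\frac b\omega+\gamma\omega\Big),\qquad\frac{dK}{d\sigma}=h-\rho\gamma\omega.\tag{3.17}$$

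Since $0\le K\le u$, comparison with (3.1) yields $H\le u\le\varepsilon+BT$. Hence $P\ge1/(4B)$.

For $t\le1/B$ we have $b=0$, so $Y=O(\rho)$ and $H\ge\varepsilon/2$. While also $\sigma\le1$, (3.17) gives $K\ge c\sigma$, and hence $t=O(\rho\sqrt\sigma)$. Once $\sigma\ge1$, (3.16) gives $K\ge\varepsilon/8$ until time $1/B$.

At that time $\sigma\ge c/\rho$. From then on $a\le1/(8B)$, so $K\ge1/(4B)$. Thus $b/\omega$ is always bounded, and (3.17) gives the bounds on $Y$ and its derivative. None of the conditions defining the interval can fail, so it extends to $T$.

Finally, $d/d\sigma=(\rho/\omega)\,d/dt$. For $\sigma\ge1$ we have $\omega\ge c$. For $\sigma\le1$, the vector $g_t$ is constant and $\|\dot X\|\le Bt=O(\rho\omega)$. This proves the remaining bounds. ∎

**The curve.** Fix a bound $\bar\omega$ on $\omega$, and put $\Sigma=(\bar\omega T+1)/\rho$. Then $\Sigma-\sigma(t)\ge1/\rho$.

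Let $k(v)=e^{-v^2/2}$. This is the characteristic function of a Gaussian. Discretizing that distribution gives a finite convex combination

$$k_\rho(v)=\sum_i\pi_i\cos(\theta_iv)$$

within $\rho^2$ of $k$ in $C^2[-\Sigma,\Sigma]$. Define

$$e(\sigma)=\big(\sqrt{\pi_i}\cos\theta_i\sigma,\ \sqrt{\pi_i}\sin\theta_i\sigma\big)_i\in\mathbb R^{n'}.$$

Then $\langle e(\sigma),e(\sigma+v)\rangle=k_\rho(v)$. The remaining outputs are

$$W=-\rho\int_{\sigma}^{\Sigma}e,\qquad\xi=-\frac1\rho\Big(h\,e(\sigma)+2K\frac{de}{d\sigma}\Big),\qquad G=(g_t,\xi).$$

They are causal and require no oracle calls. Since $\dot W=\omega e(\sigma)$, we have

$$\ddot Z+\gamma\dot Z+G=0,\qquad\|W\|^2=O(\rho^2\Sigma)=O(\rho).\tag{3.18}$$

The hidden part of the tangent plane at parameter $\sigma$, evaluated at parameter $\sigma+v$, is

$$\Pi(\sigma,v)=P+\Big\langle\xi,\ \rho\int_\sigma^{\sigma+v}e\Big\rangle.$$

**Lemma 3.5.** *For $0\le\sigma+v\le\Sigma$,*

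$$\Pi(\sigma,v)\le P-a(\sigma)+a(\sigma+v)-2Y\int_0^vk-u\,(1-k(v))+O(\rho\min\{1,v^2\}).\tag{3.19}$$

*In particular,*

$$\Pi(\sigma,v)\le a(\sigma+v)-u\,\big(\tfrac12-k(v)\big)+O(\rho).\tag{3.20}$$

*Proof.* The inner products of $e$ give

$$\Pi=P-h\int_0^vk_\rho-2K(1-k_\rho(v)).$$

Both kernels are even and equal $1$ at zero. Replacing $k_\rho$ by $k$ therefore costs $O(\rho\min\{1,v^2\})$. After substituting (3.16), inequality (3.19) follows from

$$4\int_0^vk-1+e^{-4v}\ge2(1-k(v)),\qquad v\in\mathbb R.\tag{3.21}$$

We check (3.21) in three ranges.

- For $v\le0$, the left side is at least $8v^2$ and the right side is at most $v^2$.
- For $0\le v\le1$, the difference vanishes at zero and has derivative at least $k(v)(4-4e^{-v}-2v)\ge0$.
- For $v\ge1$, the left side is at least $4\cdot\frac56-1>2$.

Finally, (3.20) follows from (3.19), (3.16) and $Y=O(\rho)$. ∎

We can now construct $F$. We use the following theorem of Azagra and Mudarra [17, Theorem 1.3]. Suppose values $\varphi(z)$ and vectors $V(z)$ are given on an arbitrary subset of a Hilbert space. Suppose that, for some finite $M_0>0$, all pairs satisfy

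$$\varphi(z')-\varphi(z)-\langle V(z),z'-z\rangle\ge\frac1{2M_0}\|V(z')-V(z)\|^2.\tag{3.22}$$

Then some convex function with Lipschitz gradient on the whole space has these values and gradients.

*Proof of Theorem 2.1.* Part (i) is in Lemma 3.1. Let $\mu\in[0,L]$ be a strong convexity constant of $f$, and put

$$\mu'=(1-\delta)\mu,\qquad q(x,w)=\tfrac{\mu'}2\|x\|^2+\tfrac L2\|w\|^2.$$

Prescribe the value and gradient $(\Phi(t),G(t))$ at each $Z(t)$. Also prescribe $(f(x),(\nabla f(x),0))$ at each point $(x,0)$ of the slice $w=0$. We verify (3.22) after subtracting the values and gradients of $q$.

Let $\Delta$ denote the left side of (3.22) for the original data. After the subtraction it becomes $\Delta-q(z'-z)$.

We need one preliminary estimate. Apply strong convexity of the nonnegative function $f-\ell_t$ at the point $(1-\frac\delta2)X+\frac\delta2x$. This gives

$$(f-\ell_t)(x)\ge(1-\tfrac\delta2)\tfrac\mu2\|x-X\|^2-\tfrac2\delta\operatorname{gap}(t).$$

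Multiply by $1-\delta/2$, and use (3.2) and $H\le u$, to obtain

$$(f-\ell_t)(x)-\tfrac{\mu'}2\|x-X\|^2\ge\tfrac\delta2(f-\ell_t)(x)-\tfrac u4.\tag{3.23}$$

*Two points of the slice.* Strong convexity and Lemma 3.2 give

$$\Delta-q(z'-z)\ge\delta\Delta\ge\frac\delta{2L}\|\nabla f(x')-\nabla f(x)\|^2.$$

Since $\mu'\|x'-x\|\le\|\nabla f(x')-\nabla f(x)\|$, this implies (3.22).

*One point of each kind.* First let $z=Z(t)$ and $z'=(x,0)$. Then

$$\Delta=(f-\ell_t)(x)-\Pi(\sigma,\Sigma-\sigma).$$

By (3.18), (3.20), (3.23) and Lemma 3.2,

$$\Delta-q(z'-z)\ge\frac\delta{4L}\|\nabla f(x)-g_t\|^2+\frac u4-O(\rho).$$

In the reverse order, $\Delta=P-\operatorname{gap}(t)+(f-\ell[x])(X)$, and so

$$\Delta-q(z'-z)\ge\frac\delta{2L}\|\nabla f(x)-\nabla f(X)\|^2+\frac u4-O(\rho).$$

Recall that $u\ge1/B$. For small $\rho$, both lower bounds dominate a positive multiple of $1+\|\nabla f(x)\|^2$. For fixed $\rho$, the squared gradient difference in (3.22) is at most another multiple of this quantity.

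*Two distant points of the trajectory.* Let $z=Z(t)$, $z'=Z(t')$ and $v=\sigma(t')-\sigma(t)$, with $|v|\ge3$. Then $k(v)<1/20$ and

$$\Delta=(f-\ell_t)(X(t'))-\operatorname{gap}(t')+P(t')-\Pi(\sigma,v).$$

By (3.2), (3.16), (3.18), (3.20) and (3.23),

$$\Delta-q(z'-z)\ge\tfrac14u(t')+\tfrac15u(t)-O(\rho)\ge c.$$

The gradients are bounded along the trajectory, so (3.22) follows.

*Two nearby points of the trajectory.* Now let $|v|\le3$. Integrating the last equation of (3.15), and using Lemma 3.4, gives

$$\Phi(t')-\ell_t(X(t'))=P-a(\sigma)+a(\sigma+v)-2Yv+O(\rho v^2).$$

Subtract (3.19). Since $\int_0^vk=v+O(v^2)$ and $q(z'-z)=O(\rho^2v^2)$, we obtain

$$\Delta-q(z'-z)\ge u\,(1-k(v))-O(\rho v^2)\ge cv^2.$$

For fixed $\rho$, both $Z$ and $G$ are Lipschitz in $\sigma$. This again gives (3.22).

Thus one finite $M_0$ works for all pairs. The smallness required of $\rho$ does not depend on $\mu$. Inequality (3.22) also shows that the prescribed data agree whenever two points coincide.

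Let $F-q$ be the convex interpolant. Then $F\in\mathcal F_\infty$, and $F$ is $\mu'$-strongly convex. Part (ii) follows from (3.18). At $(x,0)$, the gradient of $F-q$ in $w$ vanishes. Convexity therefore gives $(F-q)(x,w)\ge(F-q)(x,0)$, which is (2.2). ∎

## 4 Discussion

For bounded friction, Theorem 2.1 makes the time variable of (1.1) a valid measure of oracle complexity. One unit of time costs $O(\sqrt L)$ gradients, and the friction adds only its integral, even when it is chosen by feedback. A law whose guarantee is uniform in dimension and smoothness can therefore be designed and analyzed entirely in continuous time.

The resulting algorithm is not Nesterov's scheme. Its absolute constant is large, and we do not bound its arithmetic cost. The dimension $n'$ and the Lipschitz constant of $\nabla F$ may also be very large.

The theorem does not cover the speed restart of [1] as originally stated. That rule uses unbounded friction, and its proved rate depends on the Lipschitz constant. Covering it would require an extension that survives instantaneous resets and has an $O(L)$-Lipschitz gradient. We leave both questions open.
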